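# The Price of Districting in the Multi-Depot Rural Postman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-depot arc routing is often organized by giving each depot a permanent district. We study the worst-case cost of this policy relative to an optimal solution of the uncapacitated Multi-Depot Rural Postman Problem, when the districts are fixed before the required edges are known. With $k$ depots, assigning edges to the nearest depot loses a factor of at most $2k$. We prove four results: *i)* on some networks, of size exponential in $k$, every partition into connected districts loses a factor $\Omega(k/\log k)$; *ii)* if districts may be disconnected, a factor $O(\log^2 k)$ is attainable on every network; *iii)* on planar networks, and on networks excluding any fixed minor, connected districts attain $O(\log k\log\log k)$, while some trees require $\Omega(\log k/(\log\log k)^2)$; *iv)* if routes may not leave their district, the loss is unbounded even on planar networks with two depots. In the first three results, routes may deadhead through other districts.

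**Key words:** Arc routing; multi-depot rural postman problem; districting; contiguity; worst-case analysis.

## 1 Introduction

This paper measures what is lost when the Multi-Depot Rural Postman Problem (MDRPP) is decomposed into fixed districts. Fernández, Laporte and Rodríguez-Pereira [6] motivate their exact algorithm for the MDRPP by contrasting it with this decomposition, in which one Rural Postman Problem (RPP) is solved per depot. They note that districting is suboptimal. Their worst-case analysis compares the MDRPP with its single-depot and clustered versions, and leaves the loss due to districting unquantified.

Districts are drawn for the long term, whereas the edges needing service change from day to day. We therefore evaluate a set of districts by its largest cost ratio over all sets of required edges. Districts are normally required to be connected [4, 8, 16]. Our main finding is that this requirement raises the best achievable ratio from polylogarithmic to almost linear in the number $k$ of depots.

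The closest earlier work is that of Hwang, Jaillet and Zhou [11], who introduced the same measure for vertex requests in a metric space, without connectivity. They showed that the nearest-depot rule has ratio exactly $k$ and obtained sublinear ratios for two special depot configurations. They conjectured that a sublinear ratio is always possible.

Districting is also related to universal Steiner trees and sparse partitions [3, 7, 12]. By contracting the depots, the spanning trees of [3] yield connected districts with ratio $O(\log^7 n)$ on $n$-vertex networks, even if routes must stay in their district. Filtser [7] showed that trees are much harder to partition sparsely when the parts must be connected. These bounds depend on $n$, and do not say whether careful design can beat the nearest-depot rule as a function of $k$.

We obtain the following bounds on the best ratio that can be guaranteed.

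| Districts | Networks | Lower bound | Upper bound |
|---|---|---|---|
| connected | all | $\Omega(k/\log k)$ | $2k$ |
| arbitrary | all | | $O(\log^2k)$ |
| connected | planar | $\Omega(\log k/(\log\log k)^2)$ | $O(\log k\log\log k)$ |
| connected, routes confined | planar, $k=2$ | unbounded | |

Thus the conjecture of [11] holds for arbitrary districts. For connected districts, no design method improves the worst case of the nearest-depot rule by more than a logarithmic factor. On planar networks, however, two shortest path computations give connected districts with a nearly best possible guarantee.

Section 2 defines the ratios and gives two basic properties. Lower bounds are proved in Section 3 and upper bounds in Section 4. Conclusions follow in Section 5.

## 2 Formal definition and properties

A *network* is a connected undirected graph $G=(V,E)$ with $n$ vertices, positive edge costs $c$, and a set $D\subset V$ of $k\ge2$ pairwise non-adjacent depots. We write $c(u,v)$ for the shortest path distance and $r(v)=\min_{a\in D}c(v,a)$. Viewing each edge $e$ as an interval of length $c_e$, we extend $r$ to the points of the edges. The symbol $\log$ denotes the base 2 logarithm.

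A *route* is a closed walk from a depot. For $R\subseteq E$, let $z^*(R)$ be the least total cost of routes that together traverse every edge of $R$. Since $R$ varies, we allow depots to remain idle, unlike [6].

A *districting* is a map $\varphi:E\to D$ that assigns every edge incident to a depot to that depot. The *district* of $a$ is $E_a=\varphi^{-1}(a)$, and it contains no other depot. The districting is *connected* if each $E_a$ forms a connected subgraph. Districts may share non-depot vertices.

Let $z_\varphi(R)$ be the sum, over $a\in D$, of the least cost of a route from $a$ that traverses $R\cap E_a$. This route may use any edge of $G$. The *ratio* of $\varphi$ is
$$\rho(\varphi)=\max_{\emptyset\ne R\subseteq E}\frac{z_\varphi(R)}{z^*(R)} .$$
The *confined ratio* of a connected districting is defined in the same way, except that the route from $a$ may only use edges of $E_a$.

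Our districtings are built from maps $\pi:V\to D$ with $\pi(a)=a$ for all $a\in D$. For each edge we choose an end-vertex $v$, taking the depot if there is one, and assign the edge to $\pi(v)$. We say that $\pi$ *induces* this districting. It is connected whenever every set $\pi^{-1}(a)$ induces a connected subgraph.

### 2.1 The nearest-depot rule

The following is the arc routing counterpart of a bound in [11].

**Proposition 2.1** *Every network has a connected districting of ratio at most $2k$.*

**Proof:** Let $\pi(v)$ be the depot nearest to $v$, with ties broken by a fixed order. If $\pi(v)=a$, then $\pi$ equals $a$ along a shortest path from $v$ to $a$. Hence the induced districting is connected.

Consider a route $W$ of cost $\ell$ in an optimal solution. If $W$ traverses an edge of $E_a$, it visits a vertex $v$ with $c(v,a)=r(v)\le \ell/2$. Going from $a$ to $v$, following $W$ and returning costs at most $2\ell$. Summing over $a$ and $W$ gives the bound. ■

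### 2.2 A sufficient condition for a small ratio

As in [7, 13], we group the vertices by their distance to $D$. For each integer $i$, let $V_i=\{v:2^i\le r(v)<2^{i+1}\}$.

**Proposition 2.2** *Let $\pi:V\to D$ satisfy $c(v,\pi(v))\le\alpha\, r(v)$ for all $v$. Suppose that, for every $i$ and every walk of cost at most $2^{i-1}$ starting in $V_i$, the map $\pi$ takes at most $\beta$ values on the vertices of $V_i$ visited by the walk. Then $\pi$ induces a districting of ratio at most $3\beta(8\alpha+2)+2$.*

**Proof:** Let $W$ be a route of cost $\ell$ in an optimal solution, parametrized by length. Fix $i$ and put $\sigma=2^{i-1}$. At the first visit of $W$ to $V_i$, start a segment of length $\sigma$. Start another at the first visit to $V_i$ after this segment ends, and so on. Each segment fits in $W$, because $W$ must still return to its depot.

Segments with the same index $i$ are disjoint, and $\sigma\le r<5\sigma$ on each of them. A point of $W$ therefore lies in segments of at most three indices. The total length of all segments is at most $3\ell$.

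Consider a segment of index $i$, and a depot $a=\pi(v)$ for some $v\in V_i$ on it. Since $c(v,a)\le4\alpha\sigma$, a route from $a$ of cost at most $(8\alpha+2)\sigma$ visits all vertices of the segment. There are at most $\beta$ such depots per segment. Hence routes of total cost at most $3\beta(8\alpha+2)z^*(R)$ visit each vertex $v$ of the optimal solution from $\pi(v)$.

Finally, traverse each required edge back and forth from its chosen end-vertex. This adds $2c(R)\le2z^*(R)$. ■

## 3 Worst-case analysis

Our three lower bounds rest on one structure, which forces a district to extend almost all the way to a distant depot. Following a connected part down a tree of large degree is an idea from [7]. Here the edge costs shrink geometrically, and for general networks the branches are indexed by subsets of a small common set of depots.

### 3.1 Funnels

Fix an integer $s\ge2$, and let $p=\lceil\log s\rceil$ and $H=sp$. A *funnel* is a rooted tree whose root is at level 0 and whose leaves are all at level $H$. An edge entering level $i$, where $(j-1)s<i\le js$, has cost $2^{-j}/s$. Each leaf is also joined to one or more depots by edges of cost $2^{-p}$.

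The *list* $L(v)$ of a vertex $v$ is the set of depots joined to leaves of its subtree. We use two types of funnel.

- In the *$s$-ary funnel*, each non-leaf vertex has $s$ children and each leaf has its own depot.
- In the *subset funnel* of a set $U$ of depots, the root has list $U$. A non-leaf vertex with list $L$ has one child with list $L'$ for every non-empty $L'\subseteq L$. A leaf is joined to all depots of its list.

The *height* of a funnel vertex is the cost of any descending path from it to a depot. Level $js$ has height $2^{-j}$, and in particular the root has height 1. Depots have height 0, and all other vertices of our networks will have height 1. The cost of every edge will be at least the difference between the heights of its ends. Consequently, a route visiting a vertex of height $t$ costs at least $2t$.

We consider two conditions on a labelling $\varphi:E\to D$.

**C1)** There are no $t>0$ and set $R$ of $s$ edges with distinct labels such that every edge of $R$ has an end of height at least $t$, and $z^*(R)\le8t$.

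**C2)** Let $v$ be a non-root vertex of a funnel. If a funnel edge below $v$ has a label outside $L(v)$, then the edge entering $v$ has the same label.

A districting of ratio less than $s/4$ satisfies C1, since a set $R$ violating it has $z_\varphi(R)\ge2st$. A connected districting satisfies C2. Indeed, a district cannot pass through another depot, so it can leave the subtree of $v$ only by the edge entering $v$.

**Lemma 3.1** *Let $\varphi$ satisfy C1 and C2. Consider an $s$-ary funnel, or the subset funnel of a set of at least $sp$ depots. If all its edges leaving the root have label $a$, then some edge entering level $H$ has label $a$.*

**Proof:** We construct a descending path $v_0,\dots,v_{H-1}$ from the root such that all edges from $v_i$ to its children have label $a$.

Suppose that $v_i$ has been chosen, with $i\le H-2$. Let $K_i$ be the set of labels in $L(v_i)$ that occur on edges between children and grandchildren of $v_i$. We will choose a child $v_{i+1}$ whose list is disjoint from $K_i$. As this was also done in the previous steps, the sets $K_0,\dots,K_i$ are pairwise disjoint.

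Let $i_0=(j-1)s\le i<js$. We claim that
$$|K_{i_0}|+\dots+|K_i|<s. \tag{1}$$
Otherwise, choose $s$ of these labels, and for each an edge that caused its inclusion. Let $R$ be the set of chosen edges. Each has its upper end at level at most $js$, hence at height at least $2^{-j}$.

Extend the path $v_{i_0},\dots,v_i$ downward to a depot. The resulting path costs $2\cdot2^{-j}$. Each edge of $R$ can be attached to it by adding at most two edges, itself included, each of cost at most $2^{-j}/s$. We obtain a connected subgraph of cost at most $4\cdot2^{-j}$ that contains $R$ and a depot. Doubling it gives $z^*(R)\le8\cdot2^{-j}$, which contradicts C1. This proves (1).

In an $s$-ary funnel, the $s$ children of $v_i$ have disjoint lists. By (1), one of these lists avoids $K_i$. In a subset funnel, we take the child with list $L(v_i)\setminus K_i$. It exists because, by (1), at most $p(s-1)$ depots are removed along the whole path.

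Now consider an edge from $v_{i+1}$ to one of its children. Its label is either outside $L(v_i)$ or in $K_i$, so it is outside $L(v_{i+1})$. By C2 it equals the label of $(v_i,v_{i+1})$, which is $a$. This completes the induction, and any edge from $v_{H-1}$ to a child has the required property. ■

We will also use the fact that an edge $e$ entering level $H$ satisfies
$$z^*(\{e\})\le2\,(2^{-p}+2^{-p}/s)\le4/s. \tag{2}$$

### 3.2 Connected districts in general networks

**Theorem 3.1** *For every $k\ge16$ there is a network with $k$ depots on which every connected districting has ratio at least $\frac14\lfloor k/(2\log k)\rfloor$.*

**Proof:** Let $s=\lfloor k/(2\log k)\rfloor$. Then $2\le s\le k/4$, so $p+1\le\log k$ and $2s(p+1)\le k$. Partition $D$ into sets $A$ and $B$, each with at least $s(p+1)$ depots.

Take a vertex $o$. For every $K\subset D$ with $|K|<s$, join $o$ to a new vertex $u_K$ by an edge of cost $1/(2s)$. Make $u_K$ the root of two subset funnels, one of $A\setminus K$ and one of $B\setminus K$.

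Suppose that a connected districting $\varphi$ has ratio less than $s/4$. Then C1 and C2 hold. Let $F$ be the set of edges incident to the vertices $u_K$. Each has an end of height 1. Any $s$ of them lie in a connected subgraph that contains a depot and costs at most $1+1/(2s)+1$, so they can be served at cost at most 5. By C1, the set $K$ of labels occurring on $F$ has fewer than $s$ elements.

For this set $K$, no depot of $K$ is joined to a leaf below $u_K$. The district of any funnel edge leaving $u_K$ must therefore reach its depot through $(o,u_K)$. Hence all these edges have the same label $a$.

By symmetry, assume $a\in A$. Applying Lemma 3.1 to the funnel of $B\setminus K$ rooted at $u_K$ gives an edge $e\in E_a$ entering its level $H$. Every path from $a$ to this funnel visits a vertex of height 1, so $z_\varphi(\{e\})\ge2$. By (2), the ratio is at least $s/2$, a contradiction. ■

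**Remark 3.1** The bound remains valid if districts are allowed to pass through other depots. Subdivide each edge incident to a depot so that the part next to the depot costs $2^{-p}/s$. Assigning this part to another depot gives a ratio of at least $s$. Every districting of ratio less than $s/4$ thus leaves these parts with their own depots, and the proof applies.

### 3.3 Trees and confined routes

Let $G_s$ be the following tree. Its *spine* is a path of $2s$ edges, each of cost $1/(2s)$. Every spine vertex is the root of two $s$-ary funnels, called upper and lower. The logarithm of the number of vertices of $G_s$ is $\Theta(s\log^2s)$.

**Lemma 3.2** *Let a labelling of $G_s$ satisfy C1. Suppose that, for every label $a$ in use, the edges labelled $a$ form a connected subgraph containing $a$. Then there are a spine vertex $u$ and a depot $a$ outside the funnels of $u$ such that both funnels of $u$ have an edge labelled $a$ entering level $H$.*

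**Proof:** Condition C2 holds because $G_s$ is a tree. Any $s$ edges incident to the spine can be served at cost at most $2(1+\frac12+1)=5$. By C1, the set $K$ of labels on such edges has fewer than $s$ elements.

The spine edges with a given label form a subpath. Hence the label changes at no more than $s-2$ of the $2s-1$ interior spine vertices. At most $s-1$ spine vertices have a depot of $K$ in their funnels. Choose an interior vertex $u$ of neither kind, and let $a\in K$ be the label of its two spine edges.

The label of any funnel edge leaving $u$ belongs to $K$, so it must reach its depot through a spine edge at $u$. This label is therefore $a$. Lemma 3.1 now applies to both funnels. ■

**Theorem 3.2** *There are trees with $k$ depots on which every connected districting has ratio $\Omega(\log k/(\log\log k)^2)$.*

**Proof:** Suppose that a connected districting of $G_s$ has ratio less than $s/4$. Lemma 3.2 gives an edge entering level $H$ whose depot can reach it only through a vertex of height 1. By (2), the ratio is at least $s/2$, a contradiction.

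Given $k$, take the largest $s$ for which $G_s$ has at most $k$ depots, so that $s=\Omega(\log k/(\log\log k)^2)$. Attach any remaining depots to an end of the spine by edges of cost 1. This does not affect the argument. ■

**Theorem 3.3** *For infinitely many $n$ there is a planar network with $n$ vertices and two depots on which every connected districting has confined ratio $\Omega(\log n/(\log\log n)^2)$.*

**Proof:** In $G_s$, merge the depots of the upper funnels into a depot $a$, and those of the lower funnels into a depot $b$. The resulting network is planar, as the two kinds of funnel can be drawn on opposite sides of the spine. Merging does not increase $z^*$.

Suppose that a connected districting has confined ratio less than $s/4$. Call the connected components of $E_a$ and of $E_b$, taken in the tree $G_s$, *pieces*. Each piece contains a depot of $G_s$. Label all edges of the piece with one such depot. Distinct pieces receive distinct labels.

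Between consecutive visits to its depot, a confined route stays in one piece. Serving $s$ edges in distinct pieces, each with an end of height at least $t$, therefore costs at least $2st$. Hence the labelling satisfies C1.

By Lemma 3.2, some piece has edges entering level $H$ in both an upper and a lower funnel. If the piece lies in $E_a$, take the edge in the lower funnel, and otherwise take the other one. Serving it costs at least 2, since the route must cross the spine. By (2), the confined ratio is at least $s/2$, a contradiction. ■

## 4 Districting algorithms

Both algorithms of this section produce a map $\pi$ to which Proposition 2.2 applies.

### 4.1 Arbitrary districts

**Theorem 4.1** *Every network has a districting of ratio $O(\log^2k)$, and one can be found in polynomial time.*

**Proof:** For each $i$ with $V_i\neq\emptyset$, we cluster the depots by the ball growing procedure of [1, 14], with step $\sigma=5\cdot2^i$.

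At the start of a round, all unclustered depots are available. Choose an available depot as a center, and let $B_j$ be the set of available depots within distance $j\sigma$ of it. The least $j\ge0$ with $|B_{j+1}|\le2|B_j|$ is at most $\log k$. Make $B_j$ a cluster and make $B_{j+1}$ unavailable. The round ends when no depot is available.

Each round clusters at least half of the remaining depots, so there are at most $1+\log k$ rounds. Two clusters from the same round are more than $\sigma$ apart.

For $v\in V_i$, let $\pi(v)$ be the center of the cluster containing a depot nearest to $v$. Then $c(v,\pi(v))\le(1+5\log k)\,r(v)$. If two vertices of $V_i$ are within distance $2^{i-1}$, their nearest depots are within distance $\sigma$. A walk as in Proposition 2.2 therefore involves at most one cluster per round. The proposition applies with $\alpha=1+5\log k$ and $\beta=1+\log k$. ■

The value $\pi(v)$ depends only on the distances among the depots and from $v$ to the depots. The same construction and proof thus apply to vertex requests in any metric space, which is the setting of the conjecture in [11].

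### 4.2 Connected districts

We use a nearest-depot rule with random head starts, as in [15]. Distances are measured in a graph version of the quasihyperbolic metric [9], which treats all scales of $r$ alike. Let $J$ be the least power of two with $J\ge3\ln k+4$, and let $\varepsilon=\frac13\min_e c_e$.

1. Give each edge $e$ the new length $J\int_e dx/\max\{r(x),\varepsilon\}$. Let $g$ be the resulting shortest path distance.
2. Draw independent values $Y_a$, $a\in D$, with $\Pr[Y_a\le y]=\exp(-e^{-y})$.
3. Let $\pi(v)$ be the depot maximizing $Y_a-g(v,a)$. We say that it *wins* at $v$.

The function $r$ is piecewise linear on each edge, so the integrals are elementary. Steps 1 and 3 each need one shortest path computation from multiple sources. Ties have probability zero.

**Lemma 4.1** *With probability at least $9/10$, the map $\pi$ satisfies $c(v,\pi(v))\le3r(v)$ for all $v$ and induces a connected districting.*

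**Proof:** The probability that some $Y_a$ lies outside $[-\ln k-2,\ 2\ln k+2]$ is at most $e^{-2}/k+k\exp(-e^2k)<1/10$. Otherwise any two head starts differ by at most $J$, which we now assume.

After length $x$ along a path from a depot $a$, we have $r\le x$. Hence, for every vertex $v\ne a$,
$$g(v,a)\ \ge\ J\int_0^{c(v,a)}\frac{dx}{\max\{x,\varepsilon\}}\ =\ J\Big(1+\ln\frac{c(v,a)}{\varepsilon}\Big). \tag{3}$$
Equality holds if $a$ is nearest to $v$, since then $r=x$ along a shortest path.

The right-hand side of (3) exceeds $J$, so each depot wins at its own vertex. If $v\notin D$ has nearest depot $a$, then $g(v,\pi(v))\le g(v,a)+J$. By (3), $\ln c(v,\pi(v))\le1+\ln r(v)$, which gives the distance bound.

Finally, a depot that wins at $v$ also wins at every vertex of a $g$-shortest path from $v$ to that depot. This gives connectivity. ■

A walk of cost at most $2^{i-1}$ starting in $V_i$ has $r\ge2^{i-1}$ throughout, so its $g$-length is at most $J$. It remains to bound the number of winners along walks of $g$-length at most $J$.

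### 4.3 Networks with an excluded minor

Assume that $G$ has no $K_h$ minor, where $h\ge3$. For the analysis only, subdivide the edges so that each has $g$-length at most 1. This creates no $K_h$ minor.

Let $\mu$ be the measure on $D\times\mathbb R$ with density $e^{-y}$ on each line $\{a\}\times\mathbb R$, and let $\Pi$ be a Poisson process with intensity $\mu$. The highest point of $\Pi$ on the line of $a$ has the distribution of $Y_a$, and we take it to be $Y_a$. For a vertex $v$ and a real $t$, define the *range*
$$Q_v(t)=\{(a,y):\ y\ge g(v,a)+m(v)-t\},\qquad m(v)=\ln\sum_{a\in D}e^{-g(v,a)}.$$
Then $\mu(Q_v(t))=e^t$. Both $g(\cdot,a)$ and $m$ are 1-Lipschitz with respect to $g$, so
$$Q_w(t)\subseteq Q_v\big(t+2g(v,w)\big). \tag{4}$$
Let $t(v)$ be the least $t$ for which $Q_v(t)$ meets $\Pi$. If $a$ wins at $v$, then $(a,Y_a)\in Q_v(t(v))$.

The *trace* of a set on $S$ is its intersection with $S$. We use two published facts.

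- In an unweighted graph with no $K_h$ minor, the family of all balls, of all radii, has VC-dimension at most $h-1$ ([2], extending [5]).
- A family of VC-dimension at most $h$ has at most $(N+1)^h$ traces on any set of $N$ points [17].

**Lemma 4.2** *The ranges have at most $(N+1)^h$ traces on any set of $N$ points of $D\times\mathbb R$.*

**Proof:** The first fact extends to positive real lengths. Given finitely many balls, enlarge their radii slightly without changing them, approximate the lengths by rationals, rescale and subdivide.

Now take finitely many points and ranges, and a large number $M$. Represent each point $(a,y)$ by a new leaf attached to $a$ by an edge of length $M-y$. This creates no $K_h$ minor. The point lies in $Q_v(t)$ exactly when its leaf is within distance $M-m(v)+t$ of $v$. Hence the ranges have VC-dimension at most $h-1$, and the second fact applies. ■

Put $T=ChJ\ln(hJ)$, where $C$ is a sufficiently large absolute constant, and $\tau=\lceil\ln T\rceil+9$. Note that $hJ\ln T/T$ tends to 0 as $C$ grows, uniformly in $h$ and $J$.

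A *chain* is a sequence of vertices $v_0,\dots,v_{J-1}$ with $g(v_i,v_{i+1})\le2$. Let $\mathcal U$ be the countable family of all sets $\bigcup_iQ_{v_i}(t_i)$, where $(v_i)$ is a chain and the $t_i\le\tau$ are integers.

The next lemma uses the double sampling argument of [10]. Counting the traces of the $J$ ranges separately would lose a factor of nearly $J$. We avoid this by describing a chain through nested dyadic intervals.

**Lemma 4.3** *With probability at least $9/10$, every $U\in\mathcal U$ satisfies the following: i) if $\mu(U)\ge T$, then $U\cap\Pi\ne\emptyset$; ii) if $\mu(U)\le e^9T$, then $|U\cap\Pi|\le10e^9T$.*

**Proof:** Let $\Pi'$ be an independent copy of $\Pi$, let $\Sigma=\Pi\cup\Pi'$, and put $\bar t=\tau+4J$. Every range with $t\le\bar t$ lies in $Z=D\times[-\bar t,\infty)$, because its measure on each line is at most $e^{\bar t}$. Call $\Sigma$ *regular* if $|\Sigma\cap Z|\le50ke^{\bar t}$ and
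$$|\Sigma\cap Q_v(t)|\le50e^t\quad\text{for all $v$ and all integers }t\in[\tau,\bar t].$$

*a) The set $\Sigma$ is regular with probability at least $1-e^{-T/2}$.* Write such a range as $\bigcup_a\{a\}\times[y_a,\infty)$, and enlarge it by replacing $y_a$ with $\min\{\lceil y_a\rceil-1,J\}$. The enlarged set has measure at most $e^{t+1}+ke^{-J}\le4e^t$. It is determined by the trace of the range on $D\times\{-\bar t,\dots,J\}$. By Lemma 4.2, there are $\exp(O(hJ\ln T))$ pairs consisting of a value $t$ and an enlarged set.

A Poisson variable with mean at most $8u$ exceeds $50u$ with probability at most $\exp(8u(e-1)-50u)\le e^{-u}$. We apply this with $u=e^t\ge T$ to each pair, and with $u=ke^{\bar t}$ to $Z$. A union bound proves the claim.

*b) If $\Sigma$ is regular, then $\mathcal U$ has at most $e^{T/20}$ traces on $\Sigma$.* Fix a chain. For a dyadic interval $I\subseteq\{0,\dots,J-1\}$, let $v_I$ be its first vertex and put
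$$S_I=\Sigma\cap Q_{v_I}(\tau+4|I|).$$
If $I'$ is a half of $I$, then $g(v_I,v_{I'})\le|I|$. By (4), the range defining $S_{I'}$ is contained in the range defining $S_I$. Thus $S_{I'}$ is the trace of a range on $S_I$. Likewise, $\Sigma\cap Q_{v_i}(t_i)$ is the trace of a range on $S_{\{i\}}$.

We specify these sets from the longest interval downward. The first is a trace on $\Sigma\cap Z$. By regularity and Lemma 4.2, there are at most $\exp(h(\tau+4|I|+4))$ traces on $S_I$, and at most two of them have to be specified. There are $J/2^j$ intervals of length $2^j$. The natural logarithm of the total number of possibilities is therefore at most
$$h\big(\ln(51k)+\bar t\,\big)+\sum_{j=0}^{\log J}\frac{2J}{2^j}\,h\,(\tau+4\cdot2^j+4)=O(hJ\ln T).$$
This is at most $T/20$ for large $C$.

*c) Conclusion.* Suppose that $\Pi$ violates *i)* or *ii)*, and fix the first violating set $U$ in an enumeration of $\mathcal U$. In case *i)*, Chebyshev's inequality gives $|U\cap\Pi'|\ge T/2$ with conditional probability at least $1/2$. In case *ii)*, Markov's inequality gives $|U\cap\Pi'|\le2e^9T$ with conditional probability at least $1/2$. In either event, $U\cap\Sigma$ has at least $T/2$ points, and one of the two processes contains at most a sixth of them.

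Given $\Sigma$, its points belong to $\Pi$ or $\Pi'$ by independent fair coin tosses. By Hoeffding's inequality, a fixed trace with at least $T/2$ points is this unbalanced with probability at most $2e^{-T/9}$. By *a)* and *b)*, a violation has probability at most
$$2\big(e^{-T/2}+2e^{T/20-T/9}\big)<1/10 .\qquad ■$$

**Theorem 4.2** *If $G$ has no $K_h$ minor, then with probability at least $4/5$ the algorithm of Section 4.2 returns a connected districting of ratio $O(h\log k\,\log(h\log k))$. For planar networks the ratio is $O(\log k\log\log k)$.*

**Proof:** Assume that the conclusions of Lemmas 4.1 and 4.3 hold. Consider a walk of $g$-length at most $J$. For $0\le i<J$, let $v_i$ be the last vertex it reaches within $g$-length $i$. These vertices form a chain, and every vertex of the walk is within $g$-distance 2 of some $v_i$.

Part *i)* of Lemma 4.3, applied to constant chains, gives $t(v)\le\lceil\ln T\rceil$ for all $v$. Put $t_i=\lceil t(v_i)\rceil-1$. Then
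$$U^-=\bigcup_iQ_{v_i}(t_i)\qquad\text{and}\qquad U^+=\bigcup_iQ_{v_i}(t_i+9)$$
both belong to $\mathcal U$. Since $t_i<t(v_i)$, the set $U^-$ misses $\Pi$, so $\mu(U^-)<T$. The set $U^+$ is $U^-$ shifted downward by 9, so $\mu(U^+)<e^9T$. Part *ii)* now gives $|U^+\cap\Pi|\le10e^9T$.

Let $a$ win at a vertex $w$ with $g(w,v_i)\le2$. By (4), $t(w)\le t(v_i)+4$. Using (4) again,
$$(a,Y_a)\in Q_w(t(w))\subseteq Q_{v_i}(t(v_i)+8)\subseteq U^+ .$$
Hence at most $10e^9T$ depots win along the walk. Proposition 2.2, with $\alpha=3$ and $\beta=10e^9T$, completes the proof. ■

**Remark 4.1** On an arbitrary network, the same algorithm has ratio $O(\log k\log n)$ with probability at least $4/5$. The argument is the one used for exponential head starts in [7].

For a fixed vertex $v$, the variable $e^{t(v)}$ is exponential with mean 1. The number of further points of $\Pi$ in $Q_v(t(v)+4)$ is therefore geometric, and is at least $j$ with probability $(1-e^{-4})^j$. With probability at least $9/10$, it is $O(\log n)$ at all $n$ original vertices. By (4), this bounds the number of winners within $g$-distance 1 of each such vertex. The original vertices on a walk of $g$-length at most $J$ are covered by $J+1$ of these neighborhoods, so Proposition 2.2 applies with $\beta=O(J\log n)$.

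Consequently, any network attaining the bound of Theorem 3.1 has $2^{\Omega(k/\log^2k)}$ vertices.

## 5 Conclusions

The worst-case cost of fixing districts in the MDRPP depends strongly on what is required of them. Arbitrary districts lose only a polylogarithmic factor in the number of depots. Connected districts can lose an almost linear factor, although only on very large networks with large clique minors. On planar networks their worst-case loss is $(\log k)^{1+o(1)}$. If deadheading through other districts is forbidden, no bound in terms of $k$ exists, even in the planar case.

The bounds are not exactly tight. For connected districts, a factor $O(\log k)$ separates Theorem 3.1 from Proposition 2.1, and a factor $O((\log\log k)^3)$ separates Theorem 3.2 from Theorem 4.2. Capacities and workload balance are not covered by the analysis.
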